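\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\MUC}{\textnormal{\textsc{Min-UnCoverage}}}
\newcommand{\CSP}{\textnormal{\textsc{Min-Unsat CSP}}}
\newcommand{\Clique}{\textnormal{\textsc{Clique}}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\miss}{\operatorname{miss}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\bA}{\mathbf A}
\newcommand{\bO}{\mathbf O}
\newcommand{\bP}{\mathbf P}
\newcommand{\bR}{\mathbf R}

\title{Faster and More General Approximation Schemes\\ for Minimizing Uncovered Elements}
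\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In weighted \MUC{}, one chooses at most $k$ sets and pays the weight of the
elements outside their union. For set systems of semi-ladder index at most $d$,
Kar, Saha, and Sahu gave a deterministic $(1+\eps)$-approximation with running
time $(dk/\eps)^{O((d^2k/\eps)\log(2k/\eps))}N^{O(1)}$, where $N$ is the input
size. We strengthen this theorem in three ways, all deterministic.

First, we reduce the running time to $(2k/\eps)^{O(dk)}N^{O(1)}$. For fixed $k$
and $d$, the dependence on $1/\eps$ drops from exponential to polynomial. For
$d\ge3$, the degree of this polynomial is optimal up to an absolute constant
factor, provided that finding an $r$-clique in an $n$-vertex graph requires
$n^{\Omega(r)}$ time.

Second, we weaken the structural hypothesis. Suppose that the VC dimension is
at most $d$ and that, for a given $h$ and every $j\le k$, every minimal set of
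elements not coverable by $j$ sets has size at most $h$. We then obtain a
$(1+\eps)$-approximation in $(2hk/\eps)^{O(dhk)}N^{O(1)}$ time. This setting
strictly contains bounded semi-ladder index. It also includes balanced set
systems and domination in graphs that exclude a co-matching and a double-ladder.

Third, for $\eps\le1/2$, an instance of semi-ladder index at most $d$ can be
reduced in polynomial time to $(k/\eps)^{O(d)}$ weighted elements, while the
uncovered weight of every solution changes by a factor of $1\pm O(\eps)$.

We also remove a factor of $k!$, at the cost of $2^{O(k)}$, from the scheme of
Kar et al.\ for \CSP{} with bounded arity.
\end{abstract}

\section{Introduction}

A choice of $k$ sets can be judged by the weight it covers or by the weight it
leaves behind. On instances that are almost coverable, the second measure is
much harder to approximate, since the permitted error is a fraction of a small
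quantity. The problem of minimizing this quantity is called \MUC{}. Its input
is a ground set $U$ with positive rational weights, a family
$\cS\subseteq2^U$, and a budget $k$.

An approximation algorithm for \MUC{} recognizes the instances with optimum
zero and therefore solves \textsc{Set Cover}. Positive results thus need a
structural assumption. Kar, Saha, and Sahu~\cite{KSS} proved that bounded
semi-ladder index suffices for an efficient parameterized approximation scheme
(EPAS). They also observed, using a result of Bringmann et al.~\cite{BKMN},
that VC dimension two admits no finite-factor FPT approximation unless
$\mathsf{FPT}=\mathsf{W[1]}$. Their scheme takes time exponential in $1/\eps$,
and many natural set systems lie between their positive and negative results.
We address both the running time and this structural gap.

\paragraph*{Structural restrictions.}
A semi-ladder is a sequence of set--element pairs in which each set misses its
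own element and contains all earlier ones. The semi-ladder index is the largest
length of such a sequence. It is less than $2d$ when the incidence graph is
$K_{d,d}$-free~\cite{KSS}. We also use a Helly number. It is at most $h$ if,
for every $j\le k$, any collection of elements that $j$ sets cannot cover
contains at most $h$ elements that $j$ sets already cannot cover. Bounded
semi-ladder index implies both bounded VC dimension and a Helly number bounded
in terms of $k$ (Observation~\ref{obs:implies}). Intervals on a line show that
the converse fails.

\paragraph*{Our results.}
All our algorithms are deterministic, allow positive rational weights, and
respect the budget $k$. Table~\ref{tab:results} compares their running times
with the best earlier deterministic bounds known to us.

\paragraph*{Bounded semi-ladder index.}
For semi-ladder index at most $d$, we compute a $(1+\eps)$-approximation in time
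\[
 \bigl(k^3(1+1/\eps)\bigr)^{(d-1)k}N^{O(1)}
\]
(Theorem~\ref{thm:fast}). This saves a factor of order
$(d/\eps)\log(2k/\eps)$ in the exponent of \cite[Theorem~5.4]{KSS}. It also
subsumes the specialized bound of \cite[Theorem~A.5]{KSS}, which needs unit
weights and biclique-freeness. The algorithm partitions the candidate sets
greedily. A call may have many children, but their candidate families shrink
geometrically, and a potential function bounds the whole search tree.

For each fixed $d\ge3$, a scheme with running time
$f(k)\eps^{-\alpha dk}N^{O(1)}$ would solve $r$-\Clique{} in
$g(r)n^{8\alpha r+O(1)}$ time (Theorem~\ref{thm:lower}). Our exponent of
$1/\eps$ therefore has the right order if $r$-\Clique{} requires
$n^{\Omega(r)}$ time. We do not rely on the Exponential Time Hypothesis, whose
refutation was recently announced (see~\cite{KPSXZ}).

\paragraph*{Bounded Helly number and VC dimension.}
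Given a bound $h$ on the Helly number, we obtain an EPAS for set systems of VC
dimension at most $d$, parameterized by $k+d+h$ (Theorem~\ref{thm:helly}).
Semi-ladders may now be arbitrarily long, so they no longer bound the depth of a
search. The algorithm instead builds $h+1$ coarse solutions. Penalties make
their uncovered sets almost pairwise disjoint outside the uncovered set of an
optimum. The Helly property then merges them into one solution that misses an
element only if two of them do.

As a consequence, minimizing the weight of undominated vertices has an EPAS on
every graph class that excludes a co-matching and a double-ladder
(Corollary~\ref{cor:classes}). Cheng, Mock, and Rossmanith~\cite{CMR} recently
proved that \textsc{Dominating Set} is FPT on these classes, which include the
weakly $\gamma$-closed graphs. They note that it is $\mathsf{W[1]}$-hard if
either exclusion is dropped, so the same holds for our approximation problem.
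Our theorem also covers balanced set systems, which may contain arbitrarily
large double-ladders.

\paragraph*{Coresets.}
For semi-ladder index at most $d$ and $\eps\le1/2$, we replace the ground set by
$(k/\eps)^{O(d)}$ weighted elements and preserve the value of \emph{every}
solution up to a factor of $1\pm O(\eps)$ (Theorem~\ref{thm:coreset}). The
construction takes polynomial time even when $k$, $d$, and $\eps$ are part of
the input.

\paragraph*{Bounded arity.}
For \CSP{} with arity at most $d$, Kar et al.\ set one variable per recursive
call. Setting a batch of variables at once gives a running time that is
single-exponential in $k$ (Theorem~\ref{thm:arity}).

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Restriction} & \textbf{Kar et al.~\cite{KSS}} & \textbf{This paper}\\
\midrule
semi-ladder index $\le d$
 & $(dk/\eps)^{O((d^2k/\eps)\log(2k/\eps))}$ & $(2k/\eps)^{O(dk)}$\\
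$K_{d,d}$-free
 & $(dk/\eps)^{O(dk)}$ for unit weights & $(2k/\eps)^{O(dk)}$\\
VC dimension $\le d$, Helly number $\le h$
 & --- & $(2hk/\eps)^{O(dhk)}$\\
balanced set systems & --- & $(2k/\eps)^{O(k^2)}$\\
\midrule
\CSP{}, arity $\le d$ & $(dk/\eps)^{O(k)}$ & $(4ed/\eps)^k$\\
\bottomrule
\end{tabular}
\caption{Running times for a $(1+\eps)$-approximation with $0<\eps\le1$, omitting
$N^{O(1)}$. The first four rows concern \MUC{}.}
\label{tab:results}
\end{table}

\paragraph*{Related work.}
Skowron and Faliszewski~\cite{SF} gave a randomized scheme, single-exponential in
$k$, for unit-weight \MUC{} with bounded element frequency. For the maximization
objective, bounded VC dimension alone gives an EPAS~\cite{BKL,KSSU}, but its
error is measured against the covered weight. Cheng et al.~\cite{CMR} also give
a randomized approximation for \textsc{Partial Dominating Set} on
semi-ladder-free classes.

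Semi-ladders were introduced by Fabia\'nski et al.~\cite{FPST} and applied to
\textsc{Set Cover} by Guillemot~\cite{Gui}. In Section~\ref{sec:fast}, the
forced intersections and the depth argument come from Guillemot and from Kundu
et al.~\cite{KSSU}, and the averaging over unresolved weight is due to Kar et
al. Our change is to replace their weighted nets by a greedy partition with an
amortized analysis.

Section~\ref{sec:helly} uses Haussler's packing lemma~\cite{Hau}, iterative
reweighting in the style of Clarkson~\cite{Cla}, and the weight-reduction method
of Bar-Yehuda and Even~\cite{BE}. Using a Helly number to turn a near-unanimous
vote into a single hypothesis is an idea from the work of Bousquet et
al.~\cite{BHMZ} on proper learning. Our contribution there is the penalty scheme
that combines these tools into a multiplicative guarantee.

General multiplicative sparsifiers, with size governed by the largest triangular
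submatrix, are due to Newman and Rabinovich~\cite{NR} and to Brakensiek and
Guruswami~\cite{BG}. Here they would be applied to the family of up to $|\cS|^k$
uncovered sets, and their size bounds contain logarithms of the input size. Our
coreset depends worse on $\eps$, but its size is independent of the input size
and it is built without listing solutions.

\paragraph*{Organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:fast} gives the faster
scheme, and Section~\ref{sec:lower} gives the reduction from \Clique{}.
Section~\ref{sec:helly} treats bounded Helly number, and
Section~\ref{sec:coreset} constructs the coreset. Section~\ref{sec:conclusion}
lists open questions. The bounded-arity result is in Appendix~\ref{sec:arity}.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $\eps\in(0,1]$ is rational, $d$ and $h$ are positive integers, and
$N$ is the binary encoding size of the input, including the weights and $\eps$.
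An EPAS with parameter $p$ computes a $(1+\eps)$-approximation in
$f(p,1/\eps)N^{O(1)}$ time for a computable function $f$.

\begin{definition}[\MUC]
Let $I=(U,\cS,w,k)$, where $\cS\subseteq2^U$ and
$w\colon U\to\mathbb Q_{>0}$. For a tuple or subfamily $\bA$ of sets from $\cS$,
let $Z(\bA)$ be the set of elements that lie in no set of $\bA$, and put
$\miss(\bA)=w(Z(\bA))$. The task is to minimize $\miss(\bA)$ using at most $k$
sets. The minimum is denoted by $\OPT$.
\end{definition}

We assume $1\le k\le|\cS|$ and $U\notin\cS$, as otherwise an optimum is
immediate. A \emph{solution} is a tuple in $\cS^k$. Repetitions are allowed, so
some solution has value $\OPT$.

\begin{definition}[Semi-ladder index and VC dimension]
A \emph{semi-ladder of order $\ell$} consists of $S_1,\dots,S_\ell\in\cS$ and
$u_1,\dots,u_\ell\in U$ with $u_i\notin S_i$ for all $i$ and $u_j\in S_i$ for all
$j<i$. The \emph{semi-ladder index} is the largest such $\ell$. A set
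$X\subseteq U$ is \emph{shattered} if $\{S\cap X:S\in\cS\}=2^X$, and the
\emph{VC dimension} is the largest size of a shattered set.
\end{definition}

\begin{definition}[Helly number]
A set $X\subseteq U$ is \emph{$j$-coverable} if it lies in the union of at most
$j$ members of $\cS$. A \emph{$j$-obstruction} is an inclusion-minimal subset of
$U$ that is not $j$-coverable. The \emph{Helly number} of $I$ is the largest size
of a $j$-obstruction over all $0\le j\le k$.
\end{definition}

A \emph{fractional cover} of $X$ by a family $\mathcal F$ assigns numbers
$y_S\ge0$ to the sets $S\in\mathcal F$ so that $\sum_{S\ni u}y_S\ge1$ for all
$u\in X$. Its \emph{value} is $\sum_Sy_S$. We need a fractional form of a
pigeonhole argument that is standard for semi-ladders (cf.~\cite{FPST,Gui}).

\begin{lemma}[Ordered covers]
\label{lem:ordered}
Consider a set system of semi-ladder index at most $d$. Let $u_1,\dots,u_\ell$
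be distinct elements such that, for each $r$, the set $\{u_1,\dots,u_{r-1}\}$
has a fractional cover of value at most $k$ by sets that miss $u_r$. Then
$\ell\le(k+1)^d$.
\end{lemma}

\begin{proof}
Put $b_0=0$ and $b_j=kb_{j-1}+1$. We show by induction on $j$ that every
$X\subseteq\{u_1,\dots,u_\ell\}$ with $|X|>b_j$ contains the elements of a
semi-ladder of order $j$. The case $j=0$ is trivial. For $j\ge1$, let $u_r$ be
the last element of $X$, and let $y$ be the fractional cover for $r$. Then
\[
 \sum_Sy_S|S\cap X|\ge|X|-1>kb_{j-1}.
\]
Hence some set $S$ that misses $u_r$ has $|S\cap X|>b_{j-1}$. Take a semi-ladder
of order $j-1$ with elements in $S\cap X$ and append the pair $(S,u_r)$. This
completes the induction. There is no semi-ladder of order $d+1$, so
$\ell\le b_{d+1}=1+k+\dots+k^d\le(k+1)^d$.
\end{proof}

\begin{observation}
\label{obs:implies}
An instance of semi-ladder index at most $d$ has VC dimension at most $d$ and
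Helly number at most $(k+1)^d$.
\end{observation}

\begin{proof}
The first part is known~\cite{KSSU}: if $\{u_1,\dots,u_\ell\}$ is shattered, then
sets with the traces $\{u_1,\dots,u_{i-1}\}$ form a semi-ladder of order $\ell$.
For the second part, let $H$ be a $j$-obstruction with $j\le k$. For each
$u\in H$, at most $j$ sets cover $H\setminus\{u\}$, and all of them miss $u$.
Lemma~\ref{lem:ordered} thus applies to any ordering of $H$.
\end{proof}

\section{A Faster EPAS for Bounded Semi-Ladder Index}
\label{sec:fast}

Let $I$ have semi-ladder index at most $d$, and put $\delta=\eps/(k(1+\eps))$. A
\emph{state} is a tuple $\bP=(\cP_1,\dots,\cP_k)$ of nonempty subfamilies of
$\cS$. A solution $\bA=(A_1,\dots,A_k)$ \emph{belongs to} $\bP$ if $A_i\in\cP_i$
for all $i$. The \emph{unresolved} elements of $\bP$ are
\[
 W(\bP)=U\setminus\bigcup_{i=1}^k\ \bigcap_{S\in\cP_i}S.
\]
Every solution $\bA$ that belongs to $\bP$ satisfies $Z(\bA)\subseteq W(\bP)$.

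\paragraph*{Algorithmic idea.}
While the unresolved weight is too large, some set of an optimum contains a
$\delta$-fraction of it. We group all such sets by a shared unresolved element
and recurse on each group. Sets placed in one group are withheld from all later
groups, so later branches have exponentially fewer candidates.

\paragraph*{The algorithm.}
Start at $(\cS,\dots,\cS)$. At a state $\bP$ with $W=W(\bP)$, do the following.
\begin{enumerate}
\item Record any solution that belongs to $\bP$. If $W=\emptyset$, end this call.
\item For each $i\in[k]$, let
$\mathcal H_i=\{S\in\cP_i:w(S\cap W)\ge\delta w(W)\}$. Partition $\mathcal H_i$
into classes $\mathcal Q_{i,1},\mathcal Q_{i,2},\dots$ as follows. While some
sets are unassigned, choose a \emph{pivot} $u\in W$ that lies in the largest
number of them. The unassigned sets containing $u$ form the next class.
\item For each class $\mathcal Q_{i,j}$, recurse on the state obtained from $\bP$
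by replacing $\cP_i$ with $\mathcal Q_{i,j}$.
\end{enumerate}
The output is the best recorded solution. The algorithm need not know $d$.

\begin{lemma}[Class sizes]
\label{lem:classes}
Every class is nonempty, and $|\mathcal Q_{i,j}|\le(1-\delta)^{j-1}|\cP_i|$.
\end{lemma}

\begin{proof}
If $\mathcal H\neq\emptyset$ is the family of unassigned sets, then
\[
 \sum_{u\in W}w(u)\,|\{S\in\mathcal H:u\in S\}|
 =\sum_{S\in\mathcal H}w(S\cap W)\ge\delta|\mathcal H|\,w(W).
\]
The next pivot thus lies in at least $\delta|\mathcal H|$ of these sets.
Consequently, at most $(1-\delta)^{j-1}|\cP_i|$ sets are unassigned when the
$j$th class is formed.
\end{proof}

\begin{lemma}[Recursion depth]
\label{lem:depth}
The recursion has depth at most $(d-1)k$.
\end{lemma}

\begin{proof}
Fix a path from the root and a coordinate. Suppose that this coordinate is
replaced $\ell$ times, with families
$\cP^0\supseteq\cP^1\supseteq\dots\supseteq\cP^\ell$ and pivots
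$u_1,\dots,u_\ell$. Every set in $\cP^r$ contains $u_1,\dots,u_r$. The pivot
$u_r$ was unresolved when it was chosen, so some $S_r\in\cP^{r-1}$ misses it.
Finally, take any $S_{\ell+1}\in\cP^\ell$. Since $U\notin\cS$, this set misses
some element $u_{\ell+1}$. The pairs $(S_r,u_r)$ form a semi-ladder of order
$\ell+1$, so $\ell\le d-1$. Summing over the coordinates proves the lemma.
\end{proof}

\begin{lemma}[Approximation guarantee]
\label{lem:fast-approx}
Some recorded solution has value at most $(1+\eps)\OPT$.
\end{lemma}

\begin{proof}
Let $\bO=(O_1,\dots,O_k)$ be optimal. It belongs to the initial state. Let $\bP$
be a deepest visited state to which it belongs, and put $W=W(\bP)$. If
$w(W)\le(1+\eps)\OPT$, the solution recorded at $\bP$ is good enough. Otherwise
$W\ne\emptyset$ and
\[
 \sum_{i=1}^kw(O_i\cap W)\ge w(W)-\OPT>\frac{\eps}{1+\eps}\,w(W)=k\delta\,w(W).
\]
Hence $O_i\in\mathcal H_i$ for some $i$, and $O_i$ lies in some class
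$\mathcal Q_{i,j}$. Then $\bO$ belongs to the corresponding child of $\bP$,
contrary to the choice of $\bP$.
\end{proof}

\begin{theorem}
\label{thm:fast}
On instances of semi-ladder index at most $d$, a $(1+\eps)$-approximation for
weighted \MUC{} can be computed deterministically in time
\[
 \bigl(k^3(1+1/\eps)\bigr)^{(d-1)k}N^{O(1)}\le(2k/\eps)^{O(dk)}N^{O(1)}.
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:fast-approx} gives correctness. Each call takes polynomial time,
so it remains to count the calls. Define
\[
 \Phi(\bP)=\prod_{i=1}^k|\cP_i|^{1/k}.
\]
This potential equals $|\cS|$ at the root and is at least one at every state. By
Lemma~\ref{lem:classes} and the inequality $(1-\delta)^{1/k}\le1-\delta/k$, the
children of $\bP$ have total potential at most
\[
 \Phi(\bP)\sum_{i=1}^k\sum_{j\ge1}(1-\delta)^{(j-1)/k}
 \le\frac{k^2}{\delta}\,\Phi(\bP).
\]
Put $B=k^2/\delta=k^3(1+1/\eps)\ge2$. The calls at depth $r$ have total potential
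at most $B^r|\cS|$, so there are at most $B^r|\cS|$ of them. By
Lemma~\ref{lem:depth}, the total number of calls is at most $2B^{(d-1)k}|\cS|$.
\end{proof}

\section{Hardness of Improving the Dependence on the Accuracy}
\label{sec:lower}

We adapt the usual reduction to \textsc{Partial Vertex Cover}~\cite{GNW} so that
one set chooses $\Theta(d)$ vertices. Fix $d\ge3$ and put
$a=\lfloor(d-1)/2\rfloor$. Then $2a+1\le d\le4a$.

\paragraph*{Construction.}
Let $(G,r)$ be an instance of \Clique{}, and put $k=\lceil r/a\rceil$. After
adding fewer than $a$ universal vertices, we may ask for a clique of size $ak$.
A \emph{choice} is a triple $(i,p,v)\in[k]\times[a]\times V(G)$, and $i$ is its
\emph{group}. Let $m=ak|V(G)|$ be the number of choices. Choices $(i,p,v)$ and
$(i',p',v')$ with $(i,p)\ne(i',p')$ \emph{conflict} if $v=v'$ or
$vv'\notin E(G)$.
\begin{itemize}
\item Each choice $x$ has a set $T_x$ of elements, called its \emph{star}. For
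each conflicting pair $\{x,y\}$ from different groups, create one element and
put it in $T_x$ and $T_y$. Then pad each star to size $m$ with private elements.
\item For each group $i$, create one more element $g_i$.
\item For each group $i$ and each conflict-free set
$X=\{(i,1,v_1),\dots,(i,a,v_a)\}$, add
$S_X=\{g_i\}\cup\bigcup_{x\in X}T_x$ to $\cS$.
\end{itemize}
All weights are one. Stars of the same group are disjoint, so every $S_X$ has
size $am+1$. Also, $|U|\le m^2+k$ and $|\cS|\le k|V(G)|^a$.

\begin{claim}
\label{clm:index}
The constructed set system has semi-ladder index at most $2a+1\le d$.
\end{claim}

\begin{proof}
Consider a semi-ladder $(S_1,u_1),\dots,(S_\ell,u_\ell)$. Among
$S_2,\dots,S_\ell$, list the sets of one group $i$ in order of decreasing index
as $S_{X_1},S_{X_2},\dots$. The first $s$ of them have intersection
\[
 \{g_i\}\cup\bigcup_{x\in X_1\cap\dots\cap X_s}T_x.
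\]
This intersection strictly decreases with $s$, because each $S_j$ misses $u_j$
while all sets of larger index contain it. Hence $X_1\cap\dots\cap X_s$ strictly
decreases as well, starting from size $a$.

All of $S_2,\dots,S_\ell$ contain $u_1$. If $u_1=g_i$, they all come from group
$i$, and there are at most $a+1\le2a$ of them. Otherwise, $u_1$ lies in at most
two stars, and in at most one star per group. Then at most two groups occur.
Within each, all the sets $X_s$ contain the choice whose star contains $u_1$, so
the group contributes at most $a$ sets. In both cases $\ell-1\le2a$.
\end{proof}

\begin{claim}
\label{clm:clique}
$G$ has a clique of size $ak$ if and only if $\OPT=|U|-k(am+1)$.
\end{claim}

\begin{proof}
The equality holds exactly when $\cS$ has $k$ pairwise disjoint members. Two sets
of the same group share its element $g_i$. Sets $S_X$ and $S_Y$ of different
groups are disjoint exactly when no choice in $X$ conflicts with a choice in $Y$.
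Thus $k$ disjoint sets correspond to a conflict-free selection of one choice for
each pair $(i,p)$. Such a selection is an ordered clique of size $ak$.
\end{proof}

\begin{theorem}
\label{thm:lower}
Fix $d\ge3$ and $\alpha,c>0$. Suppose that unit-weight \MUC{} on instances of
semi-ladder index at most $d$ has an approximation scheme with running time
$f(k)\eps^{-\alpha dk}N^c$. Then $r$-\Clique{} on $n$-vertex graphs can be solved
in $g(r)n^{8\alpha r+O(1)}$ time for some function $g$. The $O(1)$ term depends
only on $d$, $\alpha$, and $c$.
\end{theorem}

\begin{proof}
By Claim~\ref{clm:index}, the scheme applies to the constructed instance. Run it
with $\eps=1/(|U|+1)$. Objective values are integers and $\eps\OPT<1$, so the
output is optimal. By Claim~\ref{clm:clique}, it decides the \Clique{} instance.
Up to factors depending on $r$ and $d$, we have $1/\eps\le n^2$ and
$N\le n^{a+O(1)}$. The bound follows from
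$2\alpha dk\le8\alpha ak\le8\alpha(r+a)$.
\end{proof}

\section{An EPAS for Bounded Helly Number and VC Dimension}
\label{sec:helly}

In this section, $I$ has VC dimension at most $d$ and Helly number at most $h$.
The algorithm is given $h$. No bound on the semi-ladder index is assumed.

\paragraph*{Algorithmic idea.}
Small obstructions yield an $h$-approximation. Its uncovered set has weight
comparable to $\OPT$, so bounded VC dimension lets us guess, up to a small
multiple of $\OPT$, which part of that set an optimum covers. The guess is not
exact, and insisting on covering the guessed part could exclude every good
solution. We therefore only raise its weight, and then compute a new
$h$-approximation. After $h+1$ rounds, the following lemma combines the results.

\begin{lemma}[Merging]
\label{lem:merge}
Let $\bA_1,\dots,\bA_{h+1}$ be solutions, and let $D$ be the set of elements that
lie in $Z(\bA_i)$ for at least two indices $i$. Then $U\setminus D$ is
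$k$-coverable.
\end{lemma}

\begin{proof}
Otherwise $U\setminus D$ contains a $k$-obstruction $H$. Each of the $h+1$
solutions misses an element of $H$. Since $|H|\le h$, two of them miss the same
element, contradicting $H\cap D=\emptyset$.
\end{proof}

We next construct three subroutines. The first rests on Haussler's packing
lemma~\cite{Hau}, which states the following. Suppose that a family has VC
dimension at most $d$, and that under some probability measure the symmetric
difference of any two of its members has measure greater than $\rho\in(0,1]$.
Then the family has at most $e(d+1)(2e/\rho)^d$ members. In the next three
lemmas, $N$ also accounts for the encoding of the auxiliary inputs.

\begin{lemma}[Representative tuples]
\label{lem:rep}
Let $X\subseteq U$, $\nu\colon X\to\mathbb Q_{>0}$, $j\in[k]$, and
$\eta\in(0,1]$. In $(2k/\eta)^{O(dk)}N^{O(1)}$ time, one can compute a list of
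$(2k/\eta)^{O(dk)}$ tuples in $\cS^j$ such that for every $\bO\in\cS^j$ some
listed $\bR$ satisfies
\[
 \nu\bigl(X\cap(Z(\bO)\mathbin{\triangle}Z(\bR))\bigr)\le\eta\,\nu(X).
\]
\end{lemma}

\begin{proof}
If $X=\emptyset$, any single tuple suffices. Otherwise, greedily choose a maximal
subfamily $\mathcal R\subseteq\cS$ whose distinct members $R,R'$ satisfy
$\nu(X\cap(R\mathbin{\triangle}R'))>(\eta/k)\nu(X)$. The packing lemma gives
$|\mathcal R|\le e(d+1)(2ek/\eta)^d$. Output $\mathcal R^j$. By maximality, each
$O_i$ has some $R_i\in\mathcal R$ with
$\nu(X\cap(O_i\mathbin{\triangle}R_i))\le(\eta/k)\nu(X)$. The claim follows from
$Z(\bO)\mathbin{\triangle}Z(\bR)\subseteq\bigcup_i(O_i\mathbin{\triangle}R_i)$.
\end{proof}

\begin{lemma}[A cover or an obstruction]
\label{lem:cover}
Given $X\subseteq U$, one can find either a solution that covers $X$ or a
$k$-obstruction contained in $X$, in $(2hk)^{O(dk)}N^{O(1)}$ time.
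\end{lemma}

\begin{proof}
We first decide whether an arbitrary $Y\subseteq U$ is $j$-coverable, where
$j\le k$. The cases $j=0$ and $Y=\emptyset$ are trivial. Otherwise, start with
$\nu\equiv1$ on $Y$ and perform $T=4h\lceil\log_2(|Y|+1)\rceil$ rounds. In each
round, compute the list of Lemma~\ref{lem:rep} for $Y$, $\nu$, $j$, and
$\eta=1/(2h)$, and look for a listed $\bR$ with
\[
 \nu(Y\cap Z(\bR))\le\nu(Y)/(2h).
\]
If there is none, reject. If there is one, double $\nu$ on $Y\cap Z(\bR)$. Accept
if all $T$ rounds succeed.

If some $\bO\in\cS^j$ covers $Y$, its representative satisfies the inequality in
every round, and the test accepts. Conversely, suppose that the test accepts
although $Y$ contains a $j$-obstruction $H$. Every round doubles the weight of
some element of $H$, so one element is doubled at least $T/h$ times. Every round
multiplies $\nu(Y)$ by at most $1+1/(2h)$. Hence $2^{T/h}\le|Y|e^{T/(2h)}$, or
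equivalently $(16/e^2)^{T/(4h)}\le|Y|$. As $16/e^2>2$, this contradicts the
choice of $T$. The test is therefore correct. Its weights have $O(T)$ bits.

If $X$ is $k$-coverable, use the test to find a set $S$ such that $X\setminus S$
is $(k-1)$-coverable, and continue in the same way until $k$ sets are chosen. If
it is not, scan the elements of $X$ and delete each one whose removal leaves a
set that is still not $k$-coverable. What remains is a $k$-obstruction. Both
procedures use polynomially many tests.
\end{proof}

\begin{lemma}[A coarse approximation]
\label{lem:coarse}
Given $\nu\colon U\to\mathbb Q_{>0}$, one can find in $(2hk)^{O(dk)}N^{O(1)}$
time a solution $\bA$ with $\nu(Z(\bA))\le h\,\nu(Z(\bO))$ for every solution
$\bO$.
\end{lemma}

\begin{proof}
Maintain residual weights, initially $\nu$, and apply Lemma~\ref{lem:cover} to
the elements of positive residual weight. If it returns an obstruction $H$, let
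$y_H$ be the least residual weight in $H$, subtract $y_H$ from every element of
$H$, and repeat. Each subtraction brings an element to zero. After at most $|U|$
subtractions, we thus obtain a solution $\bA$ that covers all elements of
positive residual weight. Residual weights keep the common denominator of $\nu$,
so their encoding stays polynomial.

Every element missed by $\bA$ has lost its entire weight, which gives
$\nu(Z(\bA))\le\sum_H|H|y_H\le h\sum_Hy_H$. On the other hand, $Z(\bO)$ meets
every obstruction, and $\sum_{H\ni u}y_H\le\nu(u)$ for all $u$. Hence
$\nu(Z(\bO))\ge\sum_Hy_H$.
\end{proof}

\paragraph*{The algorithm.}
Put $\Lambda=3h^2/\eps$, $\eta=1/(2h^2\Lambda)$, and $P_1=\emptyset$. For
$i=1,\dots,h+1$, perform the following round.
\begin{enumerate}
\item Let $w_i(u)=(1+\Lambda)w(u)$ for $u\in P_i$, and $w_i(u)=w(u)$ otherwise.
Apply Lemma~\ref{lem:coarse} to $w_i$. Call the result $\bA_i$, and put
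$Z_i=Z(\bA_i)$.
\item If $i\le h$, compute the list of Lemma~\ref{lem:rep} for $Z_i$, the
original weights $w$, $j=k$, and $\eta$. Branch over all listed tuples $\bR_i$.
In each branch, put $Q_i=Z_i\setminus Z(\bR_i)$ and $P_{i+1}=P_i\cup Q_i$.
\end{enumerate}
At the end of a branch, form the set $D$ of Lemma~\ref{lem:merge}, and use
Lemma~\ref{lem:cover} to find a solution that covers $U\setminus D$. Its value is
at most $w(D)$. Return the best solution over all branches.

\begin{lemma}[Approximation guarantee]
\label{lem:helly-approx}
In some branch, $w(D)\le(1+\eps)\OPT$.
\end{lemma}

\begin{proof}
Let $\bO$ be optimal, and write $Z^*=Z(\bO)$ and $t=w(Z^*)=\OPT$. Follow a branch
in which every $\bR_i$ represents $\bO$, so that
\begin{equation}
\label{eq:rep}
 w\bigl(Z_i\cap(Z^*\mathbin{\triangle}Z(\bR_i))\bigr)\le\eta\,w(Z_i)
 \qquad(i\le h).
\end{equation}
We prove by induction on $i\le h+1$ that
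\begin{equation}
\label{eq:invariant}
 w(P_i\cap Z^*)\le\frac{(i-1)t}{h\Lambda},
\end{equation}
and derive two further bounds along the way. The inequality holds for $i=1$. If
it holds for $i$, then $w_i(Z^*)=t+\Lambda w(P_i\cap Z^*)\le2t$, and
Lemma~\ref{lem:coarse} gives
\begin{equation}
\label{eq:penalty}
 w(Z_i)+\Lambda\,w(Z_i\cap P_i)=w_i(Z_i)\le2ht.
\end{equation}
For $i\le h$, the set measured on the left of \eqref{eq:rep} is the disjoint
union of $Q_i\cap Z^*$ and $Z_i\setminus(Q_i\cup Z^*)$. Therefore
\begin{equation}
\label{eq:error}
 w(Q_i\cap Z^*)+w\bigl(Z_i\setminus(Q_i\cup Z^*)\bigr)
 \le2ht\eta=\frac{t}{h\Lambda}.
\end{equation}
Since $P_{i+1}=P_i\cup Q_i$, this proves \eqref{eq:invariant} for $i+1$.

Now let $u\in D\setminus Z^*$, say $u\in Z_i\cap Z_j$ with $i<j$. If
$u\notin Q_i$, then $u\in Z_i\setminus(Q_i\cup Z^*)$. If $u\in Q_i$, then
$u\in Z_j\cap P_j$. By \eqref{eq:penalty} and \eqref{eq:error},
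\begin{align*}
 w(D)&\le t+\sum_{i=1}^hw\bigl(Z_i\setminus(Q_i\cup Z^*)\bigr)
          +\sum_{j=2}^{h+1}w(Z_j\cap P_j)\\
 &\le t+\frac t\Lambda+\frac{2h^2t}{\Lambda}\le(1+\eps)t.\qedhere
\end{align*}
\end{proof}

\begin{theorem}
\label{thm:helly}
Given $h$ and a weighted \MUC{} instance of VC dimension at most $d$ and Helly
number at most $h$, a $(1+\eps)$-approximation can be computed deterministically
in $(2hk/\eps)^{O(dhk)}N^{O(1)}$ time.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:helly-approx} gives correctness. Since $1/\eta=6h^4/\eps$, each of
the $h$ branching steps has $(2hk/\eps)^{O(dk)}$ options. The search tree thus
has $(2hk/\eps)^{O(dhk)}$ nodes. By Lemmas~\ref{lem:rep}--\ref{lem:coarse}, each
node takes $(2hk/\eps)^{O(dk)}N^{O(1)}$ time.
\end{proof}

By Observation~\ref{obs:implies}, this gives an EPAS on every class of bounded
semi-ladder index, although Theorem~\ref{thm:fast} is faster there. To exhibit
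further classes, we use two known results.

Let $\mu_k$ be the largest size of a set $X\subseteq U$ such that for each
$u\in X$ some solution $\bA$ has $Z(\bA)\cap X=\{u\}$. For the closed
neighborhoods of a graph, this is the $\mathrm{dom}^k$-co-matching index of Cheng
et al. For $k\ge2$, it is bounded on a graph class exactly when the class
excludes some co-matching and some double-ladder as semi-induced
subgraphs~\cite[Theorem~4.1]{CMR}. The bound comes from Ramsey's theorem and is
computable from $k$.

A set system is \emph{balanced} if its incidence matrix has no square submatrix
of odd order with exactly two ones in every row and column. By the theorem of
Berge and Las Vergnas~\cite{BLV}, for every $X\subseteq\bigcup\cS$ in such a
system, the least number of sets covering $X$ equals the largest number of
elements of $X$ no two of which lie in a common set. Interval systems are
balanced, and both their semi-ladder index and $\mu_2$ are unbounded.

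\begin{corollary}
\label{cor:classes}
Weighted \MUC{} has a deterministic EPAS in each of the following settings.
\begin{enumerate}
\item Instances with $\mu_k\le\mu$ for a given $\mu\ge1$, in
$(2\mu k/\eps)^{O(\mu^2k)}N^{O(1)}$ time. In particular, choosing $k$ vertices to
minimize the undominated weight has an EPAS parameterized by $k$ on every graph
class that excludes a co-matching and a double-ladder.
\item Balanced set systems, in $(2k/\eps)^{O(k^2)}N^{O(1)}$ time.
\item Any class of set systems that is closed under deleting sets and has Helly
number at most $h(k)$ for a computable function $h$, with parameter $k$.
\end{enumerate}
\end{corollary}

\begin{proof}
We check the hypotheses of Theorem~\ref{thm:helly}.

(1) Every shattered set satisfies the condition defining $\mu_k$. So does every
$j$-obstruction $H$ with $j\le k$ and $|H|\ge2$: take a cover of
$H\setminus\{u\}$ by at most $j$ sets and repeat sets to obtain a $k$-tuple.
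Hence we may take $d=h=\mu$.

(2) Three shattered elements would give a forbidden submatrix of order three, so
$d=2$ suffices. A set that is not $j$-coverable contains either an element in no
set or, by the Berge--Las Vergnas theorem, $j+1$ elements no two of which share a
set. Hence $h=k+1$ suffices.

(3) Let $X\ne\emptyset$ be shattered. For each $u\in X$, keep one set with trace
$X\setminus\{u\}$, and delete all other sets. Then $X$ is a $1$-obstruction in a
member of the class. Thus the VC dimension is at most $h(1)$.
\end{proof}

\section{A Polynomial-Time Coreset for Bounded Semi-Ladder Index}
\label{sec:coreset}

Let $I$ have semi-ladder index at most $d$, let $\eps\le1/2$, and put
$\beta=(\eps/k)^d$.

\paragraph*{Algorithmic idea.}
We cut $U$ into blocks that every solution either covers completely or misses
almost completely. The weight of the remaining blocks decays geometrically, so
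the value of a solution is essentially determined by a short window starting at
the first block it fails to cover. Only a few blocks can be first in this sense,
and linear programming finds a small superset of them.

\paragraph*{Construction.}
\begin{enumerate}
\item While some elements are in no block, let $C$ be the set of all such
elements. As long as some $S\in\cS$ has $C\not\subseteq S$ and
$w(C\cap S)>(\eps/k)w(C)$, replace $C$ by $C\cap S$. The final $C$ is the next
block. Denote the blocks by $B_1,\dots,B_m$, and put
$T_i=\sum_{j\ge i}w(B_j)$.
\item Form the \emph{contracted system} on $[m]$. The index $i$ has weight
$w(B_i)$, and each $S\in\cS$ becomes $\widehat S=\{i:B_i\subseteq S\}$.
\item Start with $E=\emptyset$. For $i=1,\dots,m$, add $i$ to $E$ if the current
set $E$ has a fractional cover of value at most $k$ by sets $\widehat S$ that
miss $i$.
\item Let $U'$ consist of the indices $j$ for which some $i\in E$ satisfies
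$i\le j$ and $T_j>\eps w(B_i)$. Keep their weights, and put
$S'=\widehat S\cap U'$.
\end{enumerate}
For a family $\bA$ of at most $k$ sets, let $\widehat{\miss}(\bA)$ and
$\miss'(\bA)$ be the weight that its images leave uncovered in $[m]$ and in $U'$,
respectively.

\begin{lemma}[Blocks]
\label{lem:blocks}
We have $w(B_i)\ge\beta T_i$ for all $i$. The contracted system has semi-ladder
index at most $d$. Every family $\bA$ of at most $k$ sets satisfies
\[
 (1-\eps)\,\widehat{\miss}(\bA)\le\miss(\bA)\le\widehat{\miss}(\bA).
\]
\end{lemma}

\begin{proof}
Suppose that $B_i$ arises from $C_0\supsetneq\dots\supsetneq C_\ell$, where
$C_r=C_{r-1}\cap S_r$. Choose $u_r\in C_{r-1}\setminus S_r$. For $s>r$, we have
$u_s\in C_r\subseteq S_r$. In reverse order, the pairs $(S_r,u_r)$ thus form a
semi-ladder, so $\ell\le d$. Since $w(C_0)=T_i$, we get $w(B_i)\ge\beta T_i$.

Given a semi-ladder with pairs $(\widehat S_r,i_r)$ in the contracted system,
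choose $u_r\in B_{i_r}\setminus S_r$. For $s<r$, we have
$u_s\in B_{i_s}\subseteq S_r$. This is a semi-ladder of the same order in $I$.

Finally, if a set of $\bA$ contains $B_i$, then $B_i$ contributes nothing to
either objective. Otherwise, the stopping rule shows that each set of $\bA$
covers at most $(\eps/k)w(B_i)$ of its weight. The block then contributes
$w(B_i)$ to $\widehat{\miss}(\bA)$, and between $(1-\eps)w(B_i)$ and $w(B_i)$ to
$\miss(\bA)$.
\end{proof}

\begin{lemma}[Windows]
\label{lem:windows}
We have $|U'|\le(k+1)^d\bigl(1+\beta^{-1}\ln\frac1{\eps\beta}\bigr)$. Every
family $\bA$ of at most $k$ sets satisfies
\[
 (1-\eps)\,\widehat{\miss}(\bA)\le\miss'(\bA)\le\widehat{\miss}(\bA).
\]
\end{lemma}

\begin{proof}
Lemma~\ref{lem:ordered}, applied to $E$ in the contracted system, gives
$|E|\le(k+1)^d$. By Lemma~\ref{lem:blocks}, for $j\ge i$ we have
\[
 T_j\le(1-\beta)^{j-i}T_i\le e^{-\beta(j-i)}w(B_i)/\beta.
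\]
Thus $T_j>\eps w(B_i)$ forces $j-i<\beta^{-1}\ln(1/(\eps\beta))$, which proves
the size bound.

The inequality $\miss'(\bA)\le\widehat{\miss}(\bA)$ is clear. For the other one,
we may assume that the images of $\bA$ miss some index of $[m]$. Let $i$ be the
first such index. These at most $k$ images cover all smaller indices and miss
$i$, so $i\in E$. If all uncovered indices lie in $U'$, the two objectives are
equal. Otherwise, let $j\ge i$ be the first uncovered index outside $U'$. The
definition of $U'$ gives
\[
 \widehat{\miss}(\bA)-\miss'(\bA)\le T_j\le\eps w(B_i)
 \le\eps\,\widehat{\miss}(\bA).\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:coreset}
Let $0<\eps\le1/2$, and let $I$ be a weighted \MUC{} instance of semi-ladder
index at most $d$. In deterministic time $N^{O(1)}$, with an absolute constant
in the exponent, one can compute a weighted ground set $U'$ of size
$(k/\eps)^{O(d)}$ and a set $S'\subseteq U'$ for each $S\in\cS$ such that
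\[
 (1-\eps)\miss(\bA)\le\miss'(\bA)\le\frac{\miss(\bA)}{1-\eps}
\]
for every family $\bA$ of at most $k$ sets. The new system has semi-ladder index
at most $d$ and $(k/\eps)^{O(d^2)}$ distinct sets. Its weights are sums of input
weights.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:blocks} and~\ref{lem:windows} give the size of $U'$ and the two
inequalities. Restricting the contracted system to $U'$ creates no new
semi-ladder. Its VC dimension is therefore at most $d$, and the Sauer--Shelah
lemma~\cite{Sau} bounds the number of distinct sets by $(|U'|+1)^d$. The
construction performs at most $|U|^2$ replacements in its first step and solves
at most $|U|$ linear programs of polynomial size. It does not use $d$.
\end{proof}

A $c$-approximate solution of the new instance is thus a
$c/(1-\eps)^2$-approximate solution of $I$. If the sets keep their original
labels, this remains true under any additional constraint on which families of
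at most $k$ sets are allowed.

\section{Conclusion}
\label{sec:conclusion}

For semi-ladder index at most $d$, weighted \MUC{} has a scheme whose dependence
on $1/\eps$ is a polynomial of degree $(d-1)k$, and it has a coreset computable
in polynomial time. The existence of an EPAS needs only two consequences of that
hypothesis, namely bounded VC dimension and small obstructions.

Three questions remain. Theorem~\ref{thm:lower} concerns only the dependence on
$\eps$, and we do not know whether the factor $k^{O(dk)}$ is necessary for fixed
$\eps$. We also do not know whether $h$ can be removed from the exponent in
Theorem~\ref{thm:helly}. Finally, it is open whether that theorem needs the bound
on the VC dimension for classes that are not closed under deleting sets.

\appendix
\section{A Single-Exponential EPAS for Bounded Arity}
\label{sec:arity}

In weighted \CSP{}, the input consists of explicitly listed Boolean constraints
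with positive rational weights. At most $k$ variables may be set to one, and the
weight of the violated constraints is to be minimized. Assume that every
constraint has at most $d$ variables, and put $c=d(1+1/\eps)$.

Following Kar et al.~\cite[Section~3]{KSS}, we compare an optimum with the
all-zero assignment. Let $z$ be the weight that the all-zero assignment violates.
The \emph{score} of a variable is the weight of those violated constraints in
which it occurs. Order the variables as $x_1,\dots,x_n$ so that their scores
satisfy $o_1\ge\dots\ge o_n$. The arity bound gives $\sum_jo_j\le dz$.

\begin{lemma}[A dense prefix]
\label{lem:prefix}
Let $T$ be the set of true variables of an assignment that violates weight less
than $z/(1+\eps)$. For some $t\ge1$, the set $T$ contains $t$ variables with
indices at most $ct$.
\end{lemma}

\begin{proof}
A constraint that this assignment satisfies and the all-zero assignment violates
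must contain a variable of $T$. Hence
\[
 \sum_{x_j\in T}o_j>z-\frac z{1+\eps}=\frac{dz}c\ge\frac1c\sum_{j=1}^no_j.
\]
Put $t_j=|T\cap\{x_1,\dots,x_j\}|$ and $o_{n+1}=0$. Summation by parts turns this
inequality into
\[
 \sum_{j=1}^n(o_j-o_{j+1})(t_j-j/c)>0.
\]
All differences $o_j-o_{j+1}$ are nonnegative, so $t_j>j/c$ for some $j$. Take
$t=t_j$.
\end{proof}

\begin{theorem}
\label{thm:arity}
For weighted \CSP{} of arity at most $d$, a $(1+\eps)$-approximation can be
computed deterministically in $\bigl(2ed(1+1/\eps)\bigr)^kN^{O(1)}$ time.
\end{theorem}

\begin{proof}
A call with remaining budget $q$ first takes the all-zero assignment as a
candidate and orders the variables by score. For each $t\in[q]$ and each set $Y$
of $t$ variables with indices at most $ct$, it fixes $Y$ to one and recurses with
budget $q-t$. It returns the best assignment found. Constraints that become
constant are kept, so fixing variables preserves objective values and does not
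increase the arity.

We prove the guarantee by induction on $q$. If the all-zero assignment is within
a factor $1+\eps$ of the optimum, as it is for $q=0$, there is nothing to show.
Otherwise, Lemma~\ref{lem:prefix} applies to an optimal assignment. Some branch
then fixes only variables that this assignment sets to one. That branch has the
same optimum value and a smaller budget, so the induction hypothesis applies.

For each $t$, there are at most $\binom{\lfloor ct\rfloor}{t}\le(ec)^t$ branches.
Let $L(q)$ be the largest number of calls made with initial budget $q$. Then
$L(0)=1$, and induction gives
\[
 L(q)\le1+\sum_{t=1}^q(ec)^t(2ec)^{q-t}=1+(ec)^q(2^q-1)\le(2ec)^q.
\]
The work per call is polynomial, and the theorem follows with $q=k$.
\end{proof}

\end{document}
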